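# A SHORT PROOF OF SUPPORT-TO-FUTURE TRANSFER FOR HINDCAST OPERATOR SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hindcast selection chooses a frozen neural operator by replaying each candidate on an observed trajectory. Its main guarantee, the future NRMSE transfer theorem, bounds the gap between replay error and forecast error, and hence the excess error of the selected candidate. We give a shorter, self-contained proof under the original hypotheses. A single recursion controls all four rollouts involved, and a single scalar identity covers the whole forecast horizon. The same lines yield a smaller transfer radius, which is attained for every admissible replay length and horizon. We also derive both companion theorems on positive error memory from the monotonicity of one rational function.

## 1 INTRODUCTION

Neural Operator Splitting (NOS) forecasts an unfamiliar PDE by composing pretrained operators and choosing the composition with the best one-step fit to a short observed prefix (Serrano et al., 2026). Forecasts, however, run in closed loop. HINDCAST-NOS (Anonymous, 2027), which we call the *source paper*, therefore ranks the retained compositions by their closed-loop error on the prefix.

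Theorem 4.1 of the source paper justifies this rule. It places each candidate's future error within an explicit radius of its rescaled replay score. The proof propagates model error and the change of origin separately, and then treats the replayed and remaining forecast steps by separate estimates.

Neither separation is needed. The true and predicted states from the two origins form a quadrilateral whose four sides obey the same recursion. After padding the replay errors with zeros, every forecast step is covered by the same formula.

This note contributes the following:

- We prove the transfer theorem at full strength from one recursion and one identity, with no outside result.
- The proof gives a smaller radius, for which both inequalities of the theorem can be equalities.
- We obtain the source paper's Theorems 4.2 and 4.3 together, without differentiation or nested weighted averages.

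The original transfer proof is already elementary, and ours rests on the same basic inequalities. For that theorem the gain is a shorter argument with a stronger conclusion, and we claim no new mechanism. The positive-memory proof takes a different route from the original.

## 2 BACKGROUND AND PROBLEM SETTING

Bounding the distance between trajectories by a propagated initial offset plus accumulated defects is classical in numerical analysis (Hairer et al., 1993). For learned dynamics, Venkatraman et al. (2015) bound compounding error in this way, and Bhand & Joshi (2026) use the recursion with an initial offset. Asadi et al. (2018, Theorem 1) show that the smaller of the true and learned Lipschitz constants suffices. Passing from score errors to the excess error of a minimizer is standard in empirical risk minimization (Devroye et al., 1996). The closest earlier work, and the only proof of the transfer theorem known to us, is Appendix A.1 of the source paper.

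### 2.1 Hindcast selection

States lie in a normed space and evolve by $u^{t+1}=G(u^t)$. The source paper uses the Euclidean norm, but any norm will do. We observe $S=(u^1,\dots,u^L)$ and forecast $H$ further frames. A finite pool $\mathcal R$ indexes the candidate maps $F_c$. Fix $1\le h\le\min\{L-1,H\}$ and put

$$x=u^{L-h},\qquad y=u^L,\qquad d=\|x-y\|,\qquad X_j=\|G^jx\|,\qquad Y_j=\|G^jy\|.$$

Target frames are assumed nonzero. The replay score and the future error are the mean framewise normalized errors (NRMSE)

$$H_h(c;S)=\frac1h\sum_{j=1}^h\frac{\|F_c^jx-G^jx\|}{X_j},\qquad E_c=\frac1H\sum_{j=1}^H\frac{\|F_c^jy-G^jy\|}{Y_j}.\tag{1}$$

Let $\widehat c_h$ be any minimizer of $H_h(\cdot;S)$ on $\mathcal R$. Let $c^\star$ minimize $E_c$, and write $E_\star=E_{c^\star}$.

The hypotheses concern only the finite set $K_c=\{F_c^jz,\,G^jz: z\in\{x,y\},\ 0\le j\le H\}$ of visited states. For all $z,w\in K_c$, assume

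$$\|F_cz-Gz\|\le\delta_c,\qquad \|F_cz-F_cw\|\le q_c\|z-w\|,\qquad \|Gz-Gw\|\le q_G\|z-w\|.\tag{2}$$

### 2.2 The original radius

With $B_{c,j}=\delta_c\sum_{k=0}^{j-1}\min(q_c,q_G)^k$, the radius in Equation (22) of the source paper is

$$\varepsilon_c=\frac1H\left\{\sum_{j=1}^h\left[\frac{\min\{d(q_c^j+q_G^j),\,2B_{c,j}\}}{Y_j}+\frac{B_{c,j}\,d\,q_G^j}{X_jY_j}\right]+\sum_{j=h+1}^H\frac{B_{c,j}}{Y_j}\right\}.\tag{3}$$

The two terms in brackets come from changing the numerator and the denominator of a relative error. We keep this splitting, which is Equation (24) of the source paper, but use it as an exact identity over all $H$ frames.

## 3 ONE RECURSION FOR FOUR ROLLOUTS

Two maps and two origins give four rollouts. At step $j$, their states $G^jx,\ F_c^jx,\ F_c^jy,\ G^jy$ are the consecutive corners of a quadrilateral. Adjacent corners share either an origin or a map.

**Lemma 3.1 (The four sides).** *Under (2), for $1\le j\le H$ and $z\in\{x,y\}$,*

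$$\|F_c^jz-G^jz\|\le B_{c,j},\qquad \|F_c^jx-F_c^jy\|\le dq_c^j,\qquad \|G^jx-G^jy\|\le dq_G^j.$$

*Proof.* Take two of the rollouts, $z_{j+1}=Pz_j$ and $w_{j+1}=Qw_j$, labeled so that $Q$ has the smaller Lipschitz bound $q$. Both lie in $K_c$, so

$$\|z_{j+1}-w_{j+1}\|\le\|Pz_j-Qz_j\|+q\|z_j-w_j\|.\tag{4}$$

With a shared origin, the distance starts at $0$ and the first term is at most $\delta_c$, which gives $B_{c,j}$. With a shared map, the distance starts at $d$ and the first term vanishes, which gives $dq^j$. □

## 4 SUPPORT-TO-FUTURE TRANSFER

We first state the general guarantee and then turn to the two-coordinate model of the source paper.

### 4.1 From replay error to forecast error

For each frame, define the padded replay error $s_{c,j}$ and the allowance $m_{c,j}$ by

$$(s_{c,j},\,m_{c,j})=\begin{cases}\big(\|F_c^jx-G^jx\|/X_j,\ \ \min\{d(q_c^j+q_G^j),\,B_{c,j}\}\big),& j\le h,\\[2pt] (0,\ B_{c,j}),& j>h,\end{cases}$$

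and set

$$\widetilde\varepsilon_c=\frac1H\sum_{j=1}^H\frac{m_{c,j}+s_{c,j}\,d\,q_G^j}{Y_j}.\tag{5}$$

**Theorem 4.1 (Future NRMSE transfer).** *In the setting of Section 2.1, for all $c\in\mathcal R$,*

$$\Big|E_c-\frac hH H_h(c;S)\Big|\le\widetilde\varepsilon_c\le\varepsilon_c,\tag{6}$$

*and*

$$0\le E_{\widehat c_h}-E_\star\le\widetilde\varepsilon_{\widehat c_h}+\widetilde\varepsilon_{c^\star}\le\varepsilon_{\widehat c_h}+\varepsilon_{c^\star}.\tag{7}$$

The bounds in terms of $\varepsilon$ are exactly Theorem 4.1 of the source paper. The radius $\widetilde\varepsilon_c$ replaces $2B_{c,j}$ by $B_{c,j}$, and replaces the worst-case quantity $B_{c,j}/X_j$ by the observed error $s_{c,j}$. Appendix A.1 gives the proof, and Appendix A.2 gives cases of equality.

**Intuition.** The absolute replay and forecast errors both lie in $[0,B_{c,j}]$, so they differ by at most $B_{c,j}$. This remains true when the replay error is replaced by zero. Frames beyond the replay therefore need no estimate of their own.

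### 4.2 Guarantees under positive error memory

The source paper also studies the model

$$u^t=(a^t,0),\qquad F_c(s,z)=(as,\ b_cs+\rho_cz),\qquad 0<a<1,\quad b_c,\rho_c\ge0.\tag{8}$$

Let $\mathcal H$ be a nonempty set of replay lengths with $\max\mathcal H\le\min\{L-1,H\}$, and let $H_{\mathcal H}$ be the average of $H_h$ over $h\in\mathcal H$. Let $\widehat c$ minimize $H_{\mathcal H}$. Let $c_0$ be a NOS winner, that is, a minimizer of the one-step error $b_c/a$.

**Theorem 4.2 (Persistence; Anonymous, 2027).** *Suppose $\max\mathcal H\ge2$ in model (8). If $b_{c_0}=0$, then $E_{\widehat c}=E_{c_0}=0$. Otherwise,*

$$\frac{E_{\widehat c}}{E_{c_0}}\le\frac{H_{\mathcal H}(\widehat c;S)}{H_{\mathcal H}(c_0;S)}\le1.\tag{9}$$

**Theorem 4.3 (Oracle factors; Anonymous, 2027).** *Put $\chi_n=(n+1)/2$ and $\Gamma=|\mathcal H|\chi_H/\sum_{h\in\mathcal H}\chi_h$. If every candidate in model (8) has $\rho_c\le a$, then*

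$$H_{\mathcal H}(c;S)\le E_c\le\Gamma H_{\mathcal H}(c;S),\qquad E_{\widehat c}\le\Gamma E_\star,\qquad E_{c_0}\le\chi_HE_\star.\tag{10}$$

*Neither oracle factor can be lowered for this class of finite pools.*

Both theorems follow from one fact: future error equals the replay score times a nondecreasing function of $\rho_c/a$. Persistence compares this function at two candidates, and the factors $1$ and $\Gamma$ are its values at $0$ and $1$. The proofs are in Appendix B.

## 5 CONCLUSION

The transfer theorem follows from one recursion for the four rollouts and one identity summed over the forecast horizon. This argument also removes slack from the original radius. Under positive error memory, a single monotone ratio accounts for both persistence and the hindcast oracle factor.

## A PROOFS FOR THE TRANSFER BOUND

### A.1 Proof of Theorem 4.1

*Proof.* Fix $c$, and put $e_j=s_{c,j}X_j$ and $f_j=\|F_c^jy-G^jy\|$ for $1\le j\le H$. By Lemma 3.1, both numbers lie in $[0,B_{c,j}]$. For $j\le h$ they are opposite sides of the quadrilateral, so they differ by at most the sum of the other two sides. Lemma 3.1 and the triangle inequality thus give

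$$|f_j-e_j|\le m_{c,j},\qquad |X_j-Y_j|\le dq_G^j\qquad(1\le j\le H).$$

Insert these bounds into the identity

$$\Delta_c:=E_c-\frac hHH_h(c;S)=\frac1H\sum_{j=1}^H\Big(\frac{f_j}{Y_j}-s_{c,j}\Big)=\frac1H\sum_{j=1}^H\frac{(f_j-e_j)+s_{c,j}(X_j-Y_j)}{Y_j}\tag{11}$$

to get $|\Delta_c|\le\widetilde\varepsilon_c$. Since $s_{c,j}\le B_{c,j}/X_j$, the sum (5) is at most (3) term by term. This proves (6).

The minimality of $c^\star$ and of $\widehat c_h$ gives $0\le E_{\widehat c_h}-E_\star\le\Delta_{\widehat c_h}-\Delta_{c^\star}$, so (7) follows from (6). □

### A.2 Cases of equality

These examples are not needed for the proof. They show that the smaller radius is attained on the real line.

**Every pair $h\le H$.** Take $x=1$, $y=h+1$, $\delta>0$, and

$$G(z)=z+1,\qquad F_c(z)=z+1+\delta\min\{1,(z-h)_+\},$$

where $r_+=\max\{r,0\}$. Then (2) holds with $\delta_c=\delta$, $q_c=1+\delta$ and $q_G=1$. The replay is exact, while $f_j=j\delta=B_{c,j}$. Hence

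$$\Delta_c=E_c=\frac1H\sum_{j=1}^H\frac{B_{c,j}}{Y_j}\ge\widetilde\varepsilon_c,$$

and (6) forces equality. Here $\widetilde\varepsilon_c<\varepsilon_c$, because $s_{c,j}=0<B_{c,j}/X_j$.

Now let the pool consist of $F_c$ and $G$. The latter has zero error and zero radius. Both replay scores vanish, so $\widehat c_h=c$ is a valid choice, and it attains the bound $\widetilde\varepsilon_{\widehat c_h}+\widetilde\varepsilon_{c^\star}$ in (7).

**The terms involving the change of origin.** Take $h=H=1$, $x=2$, $y=1$, $G(z)=z/2$ and $F_c(z)=4-z$. On $K_c=\{1/2,1,2,3\}$, condition (2) holds with $\delta_c=13/4$, $q_c=1$ and $q_G=1/2$. The replay score is $1$ and the future error is $5$. Also $m_{c,1}=d(q_c+q_G)=3/2$, so

$$\widetilde\varepsilon_c=\frac{3/2+1/2}{1/2}=4=\Delta_c.$$

Thus the normalization term in (5) cannot be dropped, and neither can either summand of $q_c^j+q_G^j$.

## B POSITIVE ERROR MEMORY

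### B.1 The forecast-to-replay ratio

Put $\beta_c=b_c/a$ and $t_c=\rho_c/a$. A rollout of (8) from a true state has an exact first coordinate. Its relative error $r_j$ is therefore the ratio of its second coordinate to its first, and satisfies $r_0=0$ and $r_{j+1}=\beta_c+t_cr_j$. The mean of $r_1,\dots,r_n$ is then $\beta_c\sum_{k\ge0}(1-k/n)_+t_c^k$, with $0^0=1$. Consequently,

$$E_c=\beta_cV(t_c),\qquad H_{\mathcal H}(c;S)=\beta_cW(t_c),\tag{12}$$

where $V(t)=\sum_{k=0}^{H-1}v_kt^k$ and $W(t)=\sum_{k=0}^{H-1}w_kt^k$ have coefficients

$$v_k=1-\frac kH,\qquad w_k=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\Big(1-\frac kh\Big)_+.$$

Both polynomials are at least $1$ on $[0,\infty)$. With $\Psi=V/W$, we have $E_c=\Psi(t_c)H_{\mathcal H}(c;S)$.

The next lemma is an instance of the quotient rule of Biernacki & Krzyż (1955), whose polynomial form appears in Heikkala et al. (2009). We prove it directly by the symmetrization familiar from Chebyshev's sum inequality.

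**Lemma B.1 (Monotone ratio).** *$\Psi$ is nondecreasing on $[0,\infty)$.*

*Proof.* The ratio $w_k/v_k$ is the average over $h\in\mathcal H$ of $\frac Hh\big(1-\frac{H-h}{H-k}\big)_+$, so it is nonincreasing in $k$. For $0\le t\le\tau$,

$$V(\tau)W(t)-V(t)W(\tau)=\sum_{0\le k<l<H}(v_lw_k-v_kw_l)(\tau^lt^k-\tau^kt^l)\ge0,$$

because both factors of each summand are nonnegative. □

### B.2 Persistence

*Proof of Theorem 4.2.* The two selection rules give $\beta_{\widehat c}\ge\beta_{c_0}$ and $\beta_{\widehat c}W(t_{\widehat c})\le\beta_{c_0}W(t_{c_0})$. If $\beta_{c_0}=0$, then $\beta_{\widehat c}=0$ and both future errors vanish.

Otherwise $W(t_{\widehat c})\le W(t_{c_0})$. Since $\max\mathcal H\ge2$, we have $w_1>0$, so $W$ is strictly increasing and $t_{\widehat c}\le t_{c_0}$. Lemma B.1 gives $\Psi(t_{\widehat c})\le\Psi(t_{c_0})$, which is the first inequality of (9). The second holds by the choice of $\widehat c$. □

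### B.3 Oracle factors and sharpness

*Proof of Theorem 4.3.* We have $\Psi(0)=1$, $V(1)=\chi_H$ and $\Psi(1)=\Gamma$. As $t_c\in[0,1]$, Lemma B.1 gives $1\le\Psi(t_c)\le\Gamma$, which is the first claim in (10). The other two follow from

$$E_{\widehat c}\le\Gamma H_{\mathcal H}(\widehat c;S)\le\Gamma H_{\mathcal H}(c^\star;S)\le\Gamma E_\star,\qquad E_{c_0}\le\chi_H\beta_{c_0}\le\chi_H\beta_{c^\star}\le\chi_HE_\star.$$

For sharpness we use the source paper's pair of candidates, scaled so that $(\beta,t)=(1,1)$ and $(\lambda,0)$. Their future errors are $\chi_H$ and $\lambda$. Hindcasting selects the first when $\lambda>W(1)$, and NOS selects it when $\lambda>1$. In either case the selected error is at least $(\chi_H/\lambda)E_\star$. Letting $\lambda\downarrow W(1)$ and $\lambda\downarrow1$ gives the factors $\Gamma$ and $\chi_H$, respectively. □
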